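# Non-Convex Compositional Optimization without Frobenius Norms: The Minimax Cost of the Inner Dimension under Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard $O(\varepsilon^{-3})$ guarantees for compositional optimization measure noise in Euclidean and Frobenius norms. Their constants therefore hide the number $d$ of variables and the dimension $l$ of the inner functions. We determine the cost of both dimensions, up to logarithms. We assume fixed depth, bounded derivatives and initial gap, and noise in values, Jacobians and Jacobian increments that is $\sigma$-sub-Gaussian in each direction. We also assume that $\varepsilon$ is small and $\varepsilon/d\le\sigma^2\le1$.

If the outer functions have $p$ Lipschitz derivatives, a new first-order algorithm, POLAR-Compositional, finds an $\varepsilon$-stationary point with $\widetilde O(\sigma^2(d\varepsilon^{-3}+l\varepsilon^{-1-2/p}))$ oracle calls. For two levels and a noiseless polynomial outer function of degree $r$, it needs $\widetilde O(\sigma^2(d\varepsilon^{-3}+d^{1/r}l^{1-1/r}\varepsilon^{-1-2/r}))$ calls, which is sublinear in $l$. For $d\gtrsim\log(l/\varepsilon)$ we prove matching lower bounds against all randomized algorithms, even those given the outer functions in full.

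## 1 Introduction

We consider the compositional optimization problem

$$\min_{x\in\mathbb R^d}\ \Phi(x)=f_K(\cdots f_2(f_1(x))\cdots),\qquad f_k=\mathbf E f_{k,i}:\mathbb R^{l_{k-1}}\to\mathbb R^{l_k}.\tag{1.1}$$

Here $l_0=d$, $l_K=1$, and the inner dimensions $l_1,\dots,l_{K-1}$ are at most $l$. The components $f_{k,1},f_{k,2},\dots$ are i.i.d. random $C^1$ functions, independent across levels. Sampling a finite sum with replacement is a special case. For $K=2$, with $g=f_1$ and $f=f_2$, the gradient is

$$\nabla\Phi(x)=\partial g(x)^T\nabla f(g(x)).\tag{1.2}$$

Since SCGD [2], the usual approach has been to estimate $g$, $\partial g$ and $\nabla f$ and substitute the estimates into (1.2). With variance reduction this gives complexity $O(\varepsilon^{-3})$, as in SARAH-Compositional [3], STORM-Compositional [1] and their multi-level counterparts [4, 5]. The exponent agrees with the single-level lower bound [6].

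These bounds conceal the size of the inner function. Yuan and Hu [1] point out that their analysis needs Frobenius-norm assumptions on the Jacobian. If each Jacobian entry carries noise of size $\sigma$, the Frobenius variance is $\sigma^2dl$, and the Frobenius Lipschitz constant can be of order $\sigma\sqrt{dl}$. Their bound then contains a term $\sigma^2dl\,\varepsilon^{-3}$. In their reinforcement learning and neighbor embedding experiments, $l$ grows with the number of states or data points.

Wu and Grimmer [7] obtain operator-norm Jacobian bounds for prox-linear methods. These analyses all still require an accurate estimate of the vector $g(x)$, and a sample mean needs about $\sigma^2l/\varepsilon^2$ samples to reach accuracy $\varepsilon$ at a single point.

We ask how much of this cost is necessary. Under the assumptions of Section 2, for small $\varepsilon$, $\varepsilon/d\le\sigma^2\le1$ and $d\gtrsim\log(l/\varepsilon)$, the answer is as follows.

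| Outer functions | Minimax complexity, up to a factor $\log^2(1/\varepsilon)$ |
|---|---|
| $p$ Lipschitz derivatives, any fixed depth | $\sigma^2\left(d\,\varepsilon^{-3}+l\,\varepsilon^{-1-2/p}\right)$ |
| Noiseless polynomial of degree $r$, two levels | $\sigma^2\left(d\,\varepsilon^{-3}+d^{1/r}l^{1-1/r}\varepsilon^{-1-2/r}\right)$ |

The product $dl$ is thus never needed. With Lipschitz gradients only ($p=1$), the term $l\varepsilon^{-3}$ is unavoidable. For $p\ge3$ and large $l$, the entire optimization is cheaper than one $\varepsilon$-accurate sample mean of $g$. For a quadratic outer function, the inner dimension costs $\sigma^2\sqrt{dl}\,\varepsilon^{-2}$.

Section 2 gives the assumptions and the algorithm, Section 3 the upper bounds, and Section 4 the lower bounds. The remaining proofs are in the Supplementary Materials.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and multilinear maps. We write $\partial^j$ for the $j$-th derivative and $f_k(y,\mathcal B)$ for the average over a minibatch $\mathcal B$. The constants $c,C$, and those in $\lesssim$, depend only on $K$ and on $p$ or $r$.

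For a real random variable $X$, let $\|X\|_{\rm sg}$ be the least $\tau$ such that $\mathbf Ee^{sX}\le e^{s^2\tau^2/2}$ for all $s$. For a random vector or matrix, take the supremum of $\|a^TX\|_{\rm sg}$ or $\|a^TXv\|_{\rm sg}$ over unit vectors $a,v$.

**Statement of Contributions.** To our knowledge both rates are new. Several ingredients come from earlier work.

- The rate $n^{-1/2}+(l/n)^{p/2}$ for estimating one smooth functional of a mean belongs to the theory begun in [8]. Koltchinskii and Li [9] attain it by placing independent estimates in a Taylor expansion. We do this without higher derivatives, using the classical polar form [11]. Extrapolation was applied to nested optimization in [10].
- Our trackers combine nested variance reduction [12], the first-order correction of [13], and normalized steps [14].
- Our lower bounds hide a weak dense signal in each of many stages and count the short stages, as Peng, Tang and Jia [15] do for finite sums. Low-dimensional lower bounds for exact gradients appear in [16, 17]. Our information bounds use soft covering [18] and the second moment of a spiked tensor [19].

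We add a debiased estimator that remains valid along an adaptive path at any fixed depth. We also construct a hard function that forces about $1/\varepsilon$ separate functional estimation problems, already in logarithmic dimension $d$.

## 2 Assumptions and the POLAR-Compositional Algorithm

We set all regularity constants to one. By rescaling, other fixed values change only the constant factors.

**Assumption 1 (Finite Gap).** $\Phi(x_0)-\inf\Phi\le1$.

**Assumption 2 (Smoothness and Boundedness).** The Jacobian $\partial f_1$ has norm at most 1 and is 1-Lipschitz. In addition, one of the following holds.

- **(S)** For an integer $p\ge1$, every $\partial^jf_k$ with $k\ge2$ and $1\le j\le p$ has norm at most 1 and is 1-Lipschitz.
- **(P)** $K=2$, all outer components equal $f_2$, and $f_2$ is a polynomial of degree at most $r$, where $r\ge2$. Moreover $\|\partial^jf_2(f_1(x))\|\le1$ for all $x$ and $1\le j\le r$.

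**Assumption 3 (Directional Noise).** For some $\sigma>0$, each noise function $\zeta=f_{k,i}-f_k$ satisfies, for all $y,y'$,

$$\|\zeta(y)\|_{\rm sg}\le\sigma,\qquad\|\partial\zeta(y)\|_{\rm sg}\le\sigma,\qquad\|\partial\zeta(y)-\partial\zeta(y')\|_{\rm sg}\le\sigma\|y-y'\|.$$

Assumption 3 asks more of the tails than the variance assumption of [1], but it constrains only one direction at a time. It allows independent $N(0,\sigma^2)$ noise in every entry. Assumption 2 implies that $\|\nabla\Phi\|\le1$ and that $\nabla\Phi$ is $K$-Lipschitz.

**Batch schedule.** Let $h=\varepsilon/(8K)$, and let $M$ be the power of two in $[1/h,2/h)$. A time $t$ divisible by $M$ is a *root* and has $s_t=1$. For any other $t$, let $2^\nu$ be the largest power of two dividing $t$, and set $s_t=2^\nu/M$ and $\pi(t)=t-2^\nu$. Given a parameter $N$, the batch size at time $t$ is $B_t=\lceil Ns_t^{3/2}\rceil$.

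**Trackers.** A tracker for $f_k$ receives inputs $y_0,y_1,\dots$ and draws its own fresh batch $\mathcal B$ of size $B_t$ at time $t$. At a root it sets $\boldsymbol u_t=f_k(y_t,\mathcal B)$ and $\boldsymbol G_t=\partial f_k(y_t,\mathcal B)$. Otherwise, with $t'=\pi(t)$ and $v=y_t-y_{t'}$, it sets

$$\begin{aligned}\boldsymbol G_t&=\boldsymbol G_{t'}+\partial f_k(y_t,\mathcal B)-\partial f_k(y_{t'},\mathcal B),\\ \boldsymbol u_t&=\boldsymbol u_{t'}+\boldsymbol G_{t'}v+f_k(y_t,\mathcal B)-f_k(y_{t'},\mathcal B)-\partial f_k(y_{t'},\mathcal B)v.\end{aligned}\tag{2.1}$$

**Polarization.** A tracker's error is small in each fixed direction, but its norm can be $\sqrt l$ times larger. Substituting it into a nonlinear function turns that norm into a bias. We cancel the bias by combining $q$ independent trackers, where $q=\max\{1,p-1\}$ under (S) and $q=r-1$ under (P). For nonempty $S\subseteq\{1,\dots,q\}$ put

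$$c_S=(-1)^{q-|S|}\,|S|^q/q!.$$

We define an estimator $\mathrm{Est}_k$ of the gradient of $\Phi_k=f_K\circ\dots\circ f_k$ recursively.

- $\mathrm{Est}_K$ runs one tracker for $f_K$ and returns $\boldsymbol G_t^T$.
- For $k<K$, $\mathrm{Est}_k$ runs $q+1$ independent trackers for $f_k$. It takes $\boldsymbol G_t$ from the first and $\boldsymbol u_t^1,\dots,\boldsymbol u_t^q$ from the others. For each $S$ it feeds $\bar{\boldsymbol u}_t^S=|S|^{-1}\sum_{i\in S}\boldsymbol u_t^i$ to a separate copy of $\mathrm{Est}_{k+1}$ and receives $\boldsymbol F_t^S$. It returns $\boldsymbol G_t^T\sum_Sc_S\boldsymbol F_t^S$.

**Algorithm 1: POLAR-Compositional**

1. **Input:** $x_0$, $\varepsilon$, $N$. Set $T=\lfloor10/(\varepsilon h)\rfloor+1$.
2. **For** $t=0,\dots,T-1$:
   - Feed $x_t$ to $\mathrm{Est}_1$ and receive $\boldsymbol F_t$.
   - If $\|\boldsymbol F_t\|\le3\varepsilon/8$, stop and output $\widehat x=x_t$.
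   - Round $-h\boldsymbol F_t/\|\boldsymbol F_t\|$ to a nearest point $w_t$ of $\frac h{4\sqrt d}\mathbb Z^d$, and set $x_{t+1}=x_t+w_t$.
3. **Output** $\widehat x=x_T$.

Rounding changes a step by at most $h/8$. It limits the number of possible paths, which lets us control how far the iterates adapt to the trackers' errors.

## 3 Convergence Analysis of the POLAR-Compositional Algorithm

**Definition 1 ($\varepsilon$-accurate solution).** An output $\widehat x$ is $\varepsilon$-accurate if $\mathbf E\|\nabla\Phi(\widehat x)\|\le\varepsilon$.

**Definition 2 (IFO complexity).** A call to the incremental first-order oracle (IFO) chooses $k,i,y$ and returns $(f_{k,i}(y),\partial f_{k,i}(y))$. Indices may be reused. The complexity of an algorithm is the largest number of calls it can make.

**Lemma 3.1 (Total IFO complexity).** *Algorithm 1 makes $O(\varepsilon^{-2}+N\varepsilon^{-1})$ calls.*

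*Proof.* There are $O(1)$ trackers and $O(1/\varepsilon)$ roots. Between two roots, each dyadic value $s$ occurs as $s_t$ at most $1/s$ times. From one root to the next, a tracker therefore makes at most $2(M+N\sum_ss^{1/2})\lesssim M+N$ calls. ∎

For a large constant $C_0$, set

$$\Lambda=C_0\,d\log^2(1/\varepsilon),\qquad\alpha=\sigma\sqrt{\Lambda/N},\qquad\delta=\sigma\sqrt{(l+\Lambda)/N}.$$

Here $\alpha$ is the scale of a tracker's error in one direction, and $\delta$ is the scale of its norm. Let $\mathcal E=\alpha+\delta^p$ under (S) and $\mathcal E=\alpha(1+\delta)^{r-1}$ under (P).

**Proposition 3.1 (Bound for the Estimation Error).** *Let Assumptions 2 and 3 hold and $\varepsilon\le1/2$. Under (S), suppose also that $\delta\le1$. With probability at least $1-\varepsilon/2$, every estimate computed by Algorithm 1 satisfies $\|\boldsymbol F_t-\nabla\Phi(x_t)\|\lesssim\mathcal E$.*

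**Theorem 1 (IFO complexity to reach $\varepsilon$-accuracy).** *Let Assumptions 1–3 hold and $\varepsilon\le1/2$. For a suitable $N$, Algorithm 1 returns an $\varepsilon$-accurate solution with*

$$\mathrm{IFO}\lesssim\varepsilon^{-2}+\sigma^2\Lambda\varepsilon^{-3}+\begin{cases}\sigma^2\,l\,\varepsilon^{-1-2/p}&\text{under (S)},\\ \sigma^2\Lambda^{1/r}l^{1-1/r}\varepsilon^{-1-2/r}&\text{under (P)}.\end{cases}$$

*Proof.* Under (S), take $N=C\sigma^2(\Lambda\varepsilon^{-2}+l\varepsilon^{-2/p})$. Then $\alpha^2\le\varepsilon^2/C$ and $\delta^2\le2\varepsilon^{2/p}/C$.

Under (P), take $N=C\sigma^2(\Lambda\varepsilon^{-2}+\Lambda^{1/r}l^{1-1/r}\varepsilon^{-2/r})$. Then $\mathcal E\lesssim\alpha+\alpha(\sigma^2l/N)^{(r-1)/2}\le2\varepsilon/\sqrt C$.

For large $C$, Proposition 3.1 shows in both cases that all estimation errors are at most $\varepsilon/8$, with probability at least $1-\varepsilon/2$. On this event, every step that does not stop satisfies

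$$\Phi(x_{t+1})-\Phi(x_t)\le-\frac{7h}8\cdot\frac{3\varepsilon}8+\frac{9h}8\cdot\frac\varepsilon8+\frac K2\Big(\frac{9h}8\Big)^2\le-\frac{\varepsilon h}{10}.$$

By Assumption 1 there cannot be $T$ such steps. So the algorithm stops, and $\|\nabla\Phi(\widehat x)\|\le\varepsilon/2$. The complementary event contributes at most $\varepsilon/2$ to the expectation, since $\|\nabla\Phi\|\le1$. Lemma 3.1 gives the count. ∎

## 4 Lower Bounds

**Theorem 2 (Lower bounds).** *There are $c,C>0$ with the following property. Let $\varepsilon\le c$, $d\ge C\log(l/\varepsilon)$ and $\varepsilon/d\le\sigma^2\le1$. Any randomized algorithm that is $\varepsilon$-accurate on all problems (1.1) satisfying Assumptions 1–3, in case (S) or in case (P), has*

$$\mathrm{IFO}\ge c\sigma^2d\,\varepsilon^{-3}+\begin{cases}c\sigma^2\,l\,\varepsilon^{-1-2/p}&\text{under (S)},\\ c\sigma^2d^{1/r}l^{1-1/r}\varepsilon^{-1-2/r}&\text{under (P)}.\end{cases}$$

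*This holds even if only $f_1$ is noisy, its noise is Gaussian, and the algorithm is given $f_2,\dots,f_K$ in full.*

The hard objective is a valley with about $1/\varepsilon$ junctions. At each junction the valley continues in a hidden direction, indicated only by a tilt of size about $\varepsilon$. We encode this tilt in the mean of the inner noise in three ways: directly, through a smooth decoder, or through a random tensor. The three encodings give the three terms of the theorem.

Since $\sigma^2d\ge\varepsilon$ absorbs the term $\varepsilon^{-2}$ in Theorem 1, we obtain the following.

**Corollary 4.1 (Minimax complexity).** *In the range of Theorem 2, Algorithm 1 is optimal up to a factor $O(\log^2(1/\varepsilon))$. The term involving $l$ is dominated by $\sigma^2d\varepsilon^{-3}$ exactly when $l\lesssim d\varepsilon^{-2+2/p}$ under (S), and exactly when $l\lesssim d\varepsilon^{-2}$ under (P).*

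We have not optimized the dependence on $K$, $p$ and $r$. We leave open whether the same rates hold with only directional second moments.

## Broader Impacts

This work is theoretical and reports no experiments. It identifies when large inner functions make compositional optimization more expensive. We see no direct ethical concern.

# Supplementary Materials

## A Auxiliary Lemmas

We use three standard facts about sub-Gaussian variables [20].

- The quantity $\|\cdot\|_{\rm sg}$ satisfies the triangle inequality, and averaging $B$ independent copies reduces it by at least a factor $\sqrt B$.
- If $X\in\mathbb R^l$, $\|X\|_{\rm sg}\le\tau$, and $a$ is independent of $X$, then $|\langle a,X\rangle|\le\tau\sqrt{2\Lambda}\,\|a\|$ except with probability $2e^{-\Lambda}$.
- For the same $X$, $\|X\|\le4\tau\sqrt{l+\Lambda}$ except with probability $e^{-\Lambda}$.

**Lemma A.1 (Polarization).** *Let $A$ be a symmetric $j$-linear form with $0\le j\le q$, and let $\bar e^S=|S|^{-1}\sum_{i\in S}e^i$. Then*

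$$\sum_Sc_SA[\bar e^S,\dots,\bar e^S]=\binom qj^{-1}\sum_{i_1<\dots<i_j}A[e^{i_1},\dots,e^{i_j}].$$

*In particular, $\sum_Sc_S=1$.*

*Proof.* We have $|S|^qA[\bar e^S,\dots,\bar e^S]=\sum_{(i_1,\dots,i_q)\in S^q}A[e^{i_1},\dots,e^{i_j}]$. By inclusion–exclusion, the signed sum over $S$ retains exactly the tuples that use every index. These are the $q!$ permutations. ∎

The *chain* of $t$ is the sequence $t,\pi(t),\pi(\pi(t)),\dots$, ending at a root. Its non-root members have distinct dyadic values $s_i$, so there are at most $\log_2M$ of them. The output of any tracker or estimator at time $t$ depends only on the inputs and batches on this chain.

Call the inputs on a chain *regular* if $\|y_i-y_{\pi(i)}\|\le Cs_i$ at each non-root member. The constant may grow from one level to the next. The iterates $x_i$ are regular with $C=9/4$.

**Lemma A.2 (Tracker error).** *For deterministic regular inputs, the errors $e_i=\boldsymbol u_i-f_k(y_i)$ and $E_i=\boldsymbol G_i-\partial f_k(y_i)$ on the chain satisfy*

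$$\|E_i\|_{\rm sg}+\|e_i\|_{\rm sg}\lesssim\sigma/\sqrt N,\qquad\|e_i-e_{\pi(i)}\|_{\rm sg}\lesssim s_i\sigma/\sqrt N.$$

*Proof.* At the root, both errors have sub-Gaussian norm at most $\sigma/\sqrt N$. Elsewhere,

$$\|E_i-E_{\pi(i)}\|_{\rm sg}\lesssim\sigma s_i/\sqrt{B_i}\le\sigma s_i^{1/4}/\sqrt N.$$

Summing this geometric series bounds $E_i$.

Put $v=y_i-y_{\pi(i)}$. By (2.1), $e_i-e_{\pi(i)}$ equals $E_{\pi(i)}v$ plus the batch mean of

$$\int_0^1\big(\partial\zeta(y_{\pi(i)}+uv)-\partial\zeta(y_{\pi(i)})\big)v\,du.$$

By Jensen's inequality, this integral has sub-Gaussian norm at most $\sigma\|v\|^2$. Hence $\|e_i-e_{\pi(i)}\|_{\rm sg}\lesssim(s_i+s_i^{5/4})\sigma/\sqrt N$. Summing again bounds $e_i$. ∎

**Lemma A.3 (Error for fixed inputs).** *Under the hypotheses of Proposition 3.1, fix regular inputs on the chain of $t$ and a unit vector $v$. Under (P), take $k=1$. Except with probability $CMe^{-\Lambda}$, the output $\boldsymbol F$ of $\mathrm{Est}_k$ satisfies $|\langle v,\boldsymbol F-\nabla\Phi_k(y_t)\rangle|\lesssim\mathcal E$.*

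*Proof.* Assume (S) and argue by downward induction on $k$. The case $k=K$ follows from Lemma A.2. For $k<K$, put

$$y^*=f_k(y_t),\qquad w=\boldsymbol G_tv,\qquad\varphi=\langle w,\nabla\Phi_{k+1}\rangle,\qquad e^i=\boldsymbol u_t^i-y^*.$$

The error equals

$$\sum_Sc_S\langle w,\boldsymbol F_t^S-\nabla\Phi_{k+1}(\bar{\boldsymbol u}_t^S)\rangle+\Big[\sum_Sc_S\varphi(y^*+\bar e^S)-\varphi(y^*)\Big]+\langle E_tv,\nabla\Phi_{k+1}(y^*)\rangle.\tag{A.1}$$

The bounds below fail with total probability at most $CMe^{-\Lambda}$. By Lemma A.2, $\|w\|\lesssim1+\delta$ and $\|e^i\|\lesssim\delta$. Also, the increment of each value error at a chain member $u$ has norm $O(\delta s_u)$. Since $f_k$ is 1-Lipschitz and $\delta\le1$, every sequence $\bar{\boldsymbol u}^S$ is regular.

For the first term of (A.1), condition on all level-$k$ batches. This fixes $w$ and the inputs of the next level, whose batches are independent of them. The induction hypothesis bounds the term by $C\mathcal E$.

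For the second term, the chain rule shows that the derivatives of $\varphi$ up to order $p-1$ are bounded and Lipschitz, with constant $C\|w\|$. Replacing $\varphi$ by its Taylor polynomial of degree $p-1$ at $y^*$ costs $O(\delta^p)$. By Lemma A.1, what remains is a bounded combination of terms

$$\partial^j\varphi(y^*)[e^{i_1},\dots,e^{i_j}],\qquad j\ge1,\quad i_1<\dots<i_j.$$

Each such term is linear in $e^{i_1}$, which is independent of $w$ and of the other arguments. It is therefore at most $C\alpha\|w\|\delta^{j-1}\lesssim\alpha$ in absolute value.

The third term is $O(\alpha)$ by Lemma A.2. This completes the induction.

Under (P), the outer trackers are exact, so the first term vanishes. The function $\varphi$ has degree at most $q=r-1$, so its Taylor expansion has no remainder. The terms above are at most $C\alpha(1+\delta)\delta^{j-1}$ with $j\le r-1$, for any value of $\delta$. ∎

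## B Proof of Proposition 3.1

Draw all batches in advance. Fix $t$, let $t_0$ be its root, and condition on the batches before time $t_0$. This fixes $x_{t_0}$.

The other iterates on the chain lie in $x_{t_0}+\frac h{4\sqrt d}\mathbb Z^d$, within distance $9hM/8$ of $x_{t_0}$. A ball of radius $R$ has volume at most $(5R/\sqrt d)^d$. Comparing volumes shows that there are at most $(25M)^d$ such lattice points.

Apply Lemma A.3 to every regular choice of these points, and to every $v$ in a $1/2$-net of the unit sphere with at most $5^d$ elements. The actual iterates are one of these choices, however they depend on the batches. After a further union bound over $t<T$, the failure probability is at most

$$CTM\,5^d(25M)^{d\log_2M}e^{-\Lambda}.$$

This is at most $\varepsilon/2$ when $C_0$ is large. ∎

## C The Hard Function

Symbols introduced in Sections C and D are local to them. Fix a nonincreasing $C^\infty$ function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, and put $\omega=1-\chi$.

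Let $A(u)=(2u-1)_+^3$. Fix a smooth $H$ with $H(\varrho)=2\varrho$ on $[0,6]$, $H\ge12$ on $[6,7]$, $H$ nonincreasing on $[7,8]$, and $H=0$ on $[8,\infty)$.

For $z\in\mathbb R^D$, a unit vector $\theta$ and $\eta\in(0,1]$, write $\varrho=\|z\|$ and $u=\langle\theta,z\rangle/\varrho$. Define

$$\psi_\eta(z)=\chi(\varrho/\eta-1)\,z,\qquad Q_{\theta,\eta}(z)=\omega(\varrho/\eta-1)\big(\varrho-A(u)H(\varrho)\big)-\langle\theta,\psi_\eta(z)\rangle.$$

We call the last term the *tilt*. Outside the cone $u>1/2$, it is the only term that depends on $\theta$.

**Lemma C.1.** *With absolute constants, $Q=Q_{\theta,\eta}$ has the following properties.*

1. *$Q$ is $C^2$, $\|\nabla Q\|\le C$ and $\|\nabla^2Q\|\le C/\eta$.*
2. *$-C\le Q\le\varrho$, and $Q=\varrho$ for $\varrho\ge8$.*
3. *$Q$ does not depend on $\eta$ for $\varrho\ge2$. If $Q<-2$, then $\varrho>2$ and $u>1/2$.*
4. *$\|\nabla Q\|\ge c_0>0$ wherever $Q\ge-4$.*

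*Proof.* Parts 1–3 follow from the formula, noting that $|Q|\le\varrho$ for $\varrho\le6$. For part 4 we use

$$\|\nabla Q\|^2=(\partial_\varrho Q)^2+(1-u^2)(\partial_uQ/\varrho)^2,$$

which does not involve the dimension.

For $\varrho\le6$ we have $Q(z)=\eta\widetilde Q(z/\eta)$, where $\widetilde Q$ is defined with $\eta=1$ and $H(\varrho)=2\varrho$ throughout. This function has no critical point:

- Near zero its gradient is $-\theta$.
- On the rays $u=\pm1$ it equals $\mp\varrho$.
- Elsewhere, $\partial_u\widetilde Q=-\varrho(\chi+2\omega A')$ vanishes only if $\chi=A=0$. Then also $\chi'=0$, so $\partial_\varrho\widetilde Q=1$.

The gradient of $\widetilde Q$ is homogeneous of degree zero for $\varrho\ge2$. Compactness in $(\varrho,u)$ therefore gives a positive lower bound.

For $6\le\varrho\le8$ we have $Q=\varrho-AH$. A critical point needs $AH'=1$, hence $\varrho<7$ and $A'H>0$. This forces $u=1$, and then $Q\le-5$. Compactness again gives the bound on $\{Q\ge-4\}$. For $\varrho\ge8$ the gradient has norm one. ∎

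Let $x=(t,z_0,z_1)\in\mathbb R^{1+2D}$. Take unit vectors $\theta_1,\dots,\theta_T$, called *keys*, and fixed known unit vectors $\theta_{-1},\theta_0$. Put

$$Q_j=Q_{\theta_j,1},\qquad X_j=\chi(Q_j+4),\qquad S=\chi(\varrho-8).$$

By Lemma C.1, $X_j=\chi(Q_{\theta_j,\eta}+4)\le\chi(Q_{\theta_j,\eta}-8)=S$.

Each block $z_b$ carries a *gate* $\Gamma_b(t,z_b)$ and a *guide* $R_b(t,z_b)$. Stage $j\in\{1,\dots,T\}$ is the region where $s=t-4j\in[0,4)$. In this stage, the block $z'=z_{(j-1)\bmod2}$ has gate $X_{j-1}$ and guide $Q_{j-1}$. The block $z=z_{j\bmod2}$ follows this table.

| $s$ | Gate | Guide |
|---|---|---|
| $[0,1]$ | $\chi(Q_{j-2}+4-12\omega(s))$ | $Q_{j-2}$ |
| $[1,2]$ | $S$ | $\chi(s-1)Q_{j-2}+\omega(s-1)Q_{\theta_j,\eta}$ |
| $[2,3]$ | $\chi(s-2)S+\omega(s-2)X_j$ | $Q_{\theta_j,\eta}$ |
| $[3,4]$ | $X_j$ | $\chi(s-3)Q_{\theta_j,\eta}+\omega(s-3)Q_j$ |

For $t\le4$, block $b$ has gate $1-\omega(t)(1-X_{-b})$ and guide $Q_{-b}$. For $t\ge4T+4$, gates and guides keep their final forms. All pieces join in $C^2$.

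Let $W(z)=\omega(\varrho-8)\varrho$ and $\tau(t)=\int_0^t\chi(v-4T-4)\,dv$. Choose an absolute constant $L\ge1+\sup|\partial_t(R_0+R_1)|$. Define

$$\begin{gathered}U_{\rm out}=Lt+18+W(z_0)+W(z_1),\qquad U_{\rm in}=Lt-2L\tau(t)+R_0+R_1,\\ V=\Gamma_0\Gamma_1,\qquad\Psi=(1-V)U_{\rm out}+VU_{\rm in}.\end{gathered}$$

In stage $j$ we also define

$$\begin{gathered}a=\omega(s-1)\chi(s-2)X_{j-1}(z'),\qquad\beta=\omega(s)\chi(s-3)\chi(Q_{j-1}(z')+3),\\ m=a\,\psi_\eta(z),\qquad\Psi_0=\Psi+\langle\theta_j,m\rangle.\end{gathered}$$

Outside the stages, $a,\beta,m$ vanish and $\Psi_0=\Psi$. Note that $\beta=1$ wherever $a\ne0$. We say that $x$ *reveals* key $j$ if $\langle\theta_j,z_{j\bmod2}\rangle>\|z_{j\bmod2}\|/2$.

**Lemma C.2.**

1. *$\Psi(0)-\inf\Psi\le CT$. Both $\Psi$ and $\Psi_0$ have gradient norm at most $CT$ and Hessian norm at most $C(T+1/\eta)$.*
2. *If $x$ does not reveal key $T$, then $\|\nabla\Psi(x)\|\ge c$.*
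3. *Suppose $x$ reveals none of the keys $j,\dots,T$. Then the values and gradients of $\Psi_0,a,\beta$ at $x$ are determined by $x$ and $\theta_1,\dots,\theta_{j-1}$. If $x$ also lies beyond stage $j$, those of $a$ and $\beta$ vanish.*

*Proof.* **Part 1.** For $t\le0$ we have $\Psi=U_{\rm in}\ge-C$, and $\Psi(0)=0$. For $t\ge0$, Lemma C.1 gives $0\le U_{\rm out}-U_{\rm in}\le CT$ and $U_{\rm in}\ge-CT$. The gates do not depend on $\eta$, so $V$ has bounded first and second derivatives. The product rule gives the remaining bounds.

**Part 2.** Consider a block with $0<\Gamma<1$, and let $\nu=\nabla_zR/\|\nabla_zR\|$. We claim that

$$\partial_\nu R\ge c_0,\qquad\partial_\nu W\ge0,\qquad\partial_\nu\Gamma\le0,\qquad\partial_t\Gamma+C\partial_\nu\Gamma\le0.\tag{C.1}$$

In every case, near such a point, $R$ agrees with one function $Q$ from Lemma C.1, with $Q>-4$. In the second row of the table this holds because $\varrho>8$, and in the fourth because $\varrho>2$. Moreover, $\Gamma$ is a nonincreasing function of that $Q$. This proves the first and third inequalities.

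The second inequality holds because $\nu$ is the outward radial direction wherever $\nabla W\ne0$. For the fourth, $\partial_t\Gamma\le0$ except in the first row. There, $\partial_t\Gamma+C\partial_\nu\Gamma=\chi'\cdot(C\|\nabla Q\|-12\omega')\le0$ for large $C$. This proves (C.1).

If $V=0$, then $\nabla V=0$ and $\partial_t\Psi=L$. This covers every point with $t\ge4T+4$ that does not reveal key $T$.

Now let $t<4T+4$. If $V=1$, then $\nabla V=0$ and $\partial_t\Psi\le-1$. If $0<V<1$, then $t>0$. Let $\nu$ be the sum of the directions in (C.1) over the blocks with $\Gamma_b<1$. A gate equal to 1 has zero gradient, and $U_{\rm out}\ge U_{\rm in}$. Hence

$$\partial_\nu\Psi\ge c_0V,\qquad(\partial_t+C\partial_\nu)\Psi\ge(1-V)L-2LV.$$

Use the first bound if $V\ge1/4$ and the second otherwise.

**Part 3.** Before stage $j$, only earlier keys appear. In stage $j$, passing from $\Psi$ to $\Psi_0$ removes the tilt of $\theta_j$ from the second and third rows. The remaining dependence on $\theta_j$ in those rows is through $A(u)$ and $X_j$. Both vanish to first order at $x$.

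In the fourth row and beyond stage $j$, $V$ has a factor $X_i$ with $i\ge j$. So $\Psi_0$ agrees with $U_{\rm out}$ to first order. Beyond stage $j$, the nonnegative functions $a$ and $\beta$ vanish at $x$ by Lemma C.1(3), and hence so do their gradients. ∎

## D Proof of Theorem 2

We take $K=2$, with inner function $g$ and outer function $f$. Greater depth is obtained by appending identity maps on $\mathbb R$.

Set $x_0=0$, $D=\lfloor(d-1)/2\rfloor$, $\lambda=C_2\varepsilon$ and $T=\lceil1/\lambda\rceil$, where $C_2$ is fixed at the end. The keys are independent and uniform on $\{\pm D^{-1/2}\}^D$.

In each construction below, an inner component contains one Gaussian draw $Z_j$ for each stage. Given the instance, all draws are independent, with covariance $\sigma^2\mathrm{Id}$. In stage $j$, the component is a known smooth function of $(x,\Psi_0,a,aZ_j,\beta Z_j)$. Outside the stages we use the same formula with $a=\beta=0$.

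We may assign the draws of stage $j$ to component indices in order of first use. This does not change the law of the interaction. Let $\mathcal I_j$ consist of $f$, all keys and draws of earlier stages, and the first $n$ draws of stage $j$. Let $I_j$ be the mutual information between $(\theta_j,\dots,\theta_T)$ and $\mathcal I_j$.

**Lemma D.1.** *Suppose $I_j\le D/256$ for all $j$, and $D\ge\max\{200,16\log(T(Tn+1))\}$. An algorithm that knows $f$ and makes at most $Tn/2$ calls outputs a point revealing key $T$ with probability at most $1/4$.*

*Proof.* Fix the algorithm's random seed. For each $j$, simulate the algorithm by answering as if no query revealed any of the keys $j,\dots,T$. Halt if more than $n$ draws of stage $j$ are needed. By Lemma C.2(3), the resulting list of queries and output is a function of $\mathcal I_j$.

If these keys were independent of the list, Hoeffding's inequality would bound the probability that the list reveals one of them by $T(Tn+1)e^{-D/8}\le e^{-D/16}$. By data processing for relative entropy, the true probability is at most $(I_j+\log2)/(D/16)\le1/8$.

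Suppose the real output reveals key $T$, and stage $j$ received at most $n$ queries. Then simulation $j$ agrees with the real run up to the first point revealing one of the keys $j,\dots,T$. Its list therefore contains such a point. At least $T/2$ stages receive at most $n$ queries, so Markov's inequality gives the bound $(T/8)/(T/2)=1/4$. ∎

In all three constructions, $n\lesssim(d+l)\varepsilon^{-2}$. The condition on $D$ therefore follows from $d\ge C\log(l/\varepsilon)$.

### D.1 The term $d\varepsilon^{-3}$

Take $\eta=1$, $f(y)=y$ and $\mathbf EZ_j=\lambda\theta_j$. The inner component is $\lambda\Psi_0-\langle Z_j,m\rangle$, so $\Phi=\lambda\Psi$.

Comparison with centered Gaussian draws gives $I_j\le n\lambda^2/(2\sigma^2)$. Lemma D.1 applies with $n=\lfloor\sigma^2D/(128\lambda^2)\rfloor$. This construction serves for both (S) and (P).

### D.2 The term $l\varepsilon^{-1-2/p}$

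We may assume $l\ge Cd$, since otherwise D.1 suffices. Put $D'=l-2D-3$, $\eta=\lambda^{1/p}$ and $M=\lceil e^{D'/32}\rceil$.

For each possible key $\theta$ and each $i\le M$, draw an independent uniform codeword $v(\theta,i)\in\{\pm D'^{-1/2}\}^{D'}$. By Hoeffding's inequality, all pairwise distances are at least 1, except with probability $4^DM^2e^{-D'/8}\le0.1$. Define the decoder

$$\Theta(w)=\sum_{\theta,i}\theta\,\chi\big(5\|w-v(\theta,i)\|^2\big).$$

When the code is separated, the summands have disjoint supports. Then $\Theta(v(\theta,i))=\theta$, and the derivatives of $\Theta$ have dimension-free bounds.

Let $\mathbf EZ_j=\eta\,v(\theta_j,i_j)$, with independent uniform indices $i_j$. Let $a_b$ equal $a$ in stages of parity $b$, and zero elsewhere. The inner component is $(\lambda\Psi_0,a_0,a_1,z_0,z_1,\beta Z_j)$, and

$$f(y,a_0,a_1,z_0,z_1,w)=y-\lambda\sum_{b=0}^1a_b\,\chi(a_b^2-1)\,\langle\Theta(w/\eta),\psi_\eta(z_b)\rangle.$$

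For a separated code, $\Phi=\lambda\Psi$. Also $\|\partial^if\|\lesssim1+\lambda\eta^{1-i}\lesssim1$ for $1\le i\le p+1$.

It remains to bound $I_j$. The mean of $n$ draws is a sufficient statistic. After scaling, its law $P_v$ given the codeword $v$ has independent coordinates $N(\pm b,1)$, where $b^2=n\eta^2/(\sigma^2D')$.

Let $\bar P$ be the average of $P_v$ over the whole cube. For one coordinate, with densities $\phi_\pm$, the chi-square divergence from the average is

$$\int\frac{(\phi_+-\phi_-)^2}{2(\phi_++\phi_-)}\le\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2=2(1-e^{-b^2/2})\le b^2.$$

So the chi-square divergence of $P_v$ from $\bar P$ is at most $e^{b^2D'}$.

The code is independent of the keys, and the stages are independent given the code. Given the code and $\theta_j$, the observed law is an average of $M$ laws $P_v$. Over the random code, these are independent with mean $\bar P$. Bounding relative entropy by chi-square divergence gives $I_j\le e^{b^2D'}/M$.

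Thus $I_j\le1$ for $n=\lfloor\sigma^2D'/(32\lambda^{2/p})\rfloor$, and Lemma D.1 applies.

### D.3 The term $d^{1/r}l^{1-1/r}\varepsilon^{-1-2/r}$

Put $\eta=1$ and $D'=\lfloor(l-1)/r\rfloor$. We may assume $D'\ge C_3D/\lambda^2$ for a large constant $C_3$, since otherwise D.1 suffices.

For each stage, draw a matrix $J_j\in\mathbb R^{D'\times D}$ and vectors $v_j^1,\dots,v_j^{r-1}\in\mathbb R^{D'}$. Also draw one tensor $\mathcal W\in(\mathbb R^{D'})^{\otimes r}$. All entries are independent $N(0,1/D')$. Set $v_j^0=J_j\theta_j$ and

$$\mathcal P_j=\lambda\,\mathbf 1\{\max_i\|v_j^i\|\le2\}\;v_j^0\otimes\dots\otimes v_j^{r-1},\qquad\mathcal A=\mathcal W+\sum_j\mathcal P_j.$$

The draw $Z_j=(Z_j^0,\dots,Z_j^{r-1})$ has mean $(J_j,v_j^1,\dots,v_j^{r-1})$. The inner component and the outer polynomial are

$$(\lambda\Psi_0,\ Z_j^0m,\ \beta Z_j^1,\dots,\beta Z_j^{r-1}),\qquad f(y,y^0,\dots,y^{r-1})=y-\mathcal A[y^0,\dots,y^{r-1}].$$

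In stage $j$ this gives $\Phi=\lambda\Psi-\langle w_j-\lambda\theta_j,m\rangle$, where $w_j=J_j^T\mathcal A[\,\cdot\,,v_j^1,\dots,v_j^{r-1}]$.

*The instance.* By standard Gaussian net bounds [20], with probability at least $1-CTe^{-D}$ we have $\|\mathcal W\|\le C$ and

$$\|J_j^TJ_j-\mathrm{Id}\|+\max_i\big|\|v_j^i\|^2-1\big|\le C\sqrt{D/D'}\qquad\text{for all }j.$$

Since $\lambda T\le2$, both $\mathcal A$ and $\mathcal A-\mathcal P_j$ then have bounded norm. The vector $(\mathcal A-\mathcal P_j)[\,\cdot\,,v_j^1,\dots,v_j^{r-1}]$ is independent of $J_j$. Applying $J_j^T$ multiplies its norm by at most $C\sqrt{D/D'}$, except with probability $e^{-D}$. The contribution of $\mathcal P_j$ to $w_j$ is $\lambda J_j^TJ_j\theta_j\prod_{i\ge1}\|v_j^i\|^2$.

Hence, with probability at least $0.9$,

$$\|w_j-\lambda\theta_j\|\le C\sqrt{D/D'}\le C\lambda/\sqrt{C_3}\qquad\text{for all }j.$$

For large $C_3$, Lemma C.2(2) still gives $\|\nabla\Phi\|\ge c\lambda$ at points not revealing key $T$. On the same event, the derivatives of $f$ are bounded on the range of $g$.

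*The information.* For $i>j$, the vector $J_i\theta_i$ has the same law for every $\theta_i$. So $\mathcal P_i$ is independent of $\theta_i$. Add all $\mathcal P_i$ with $i\ne j$ to $\mathcal I_j$. Then $I_j$ is at most the information about $\theta_j$ in $(Y,\mathcal W+\mathcal P_j)$, where $Y$ denotes the $n$ draws of stage $j$.

The variable $Y$ alone is independent of $\theta_j$. Compare the law of $\mathcal W+\mathcal P_j$ given $(\theta_j,Y)$ with the law of $\mathcal W$. The Gaussian second-moment formula and Jensen's inequality give

$$I_j\le\log\mathbf E\exp\big(D'\langle\mathcal P,\widetilde{\mathcal P}\rangle\big).$$

Here $\mathcal P$ and $\widetilde{\mathcal P}$ are built from two conditionally independent copies $(v^i)$ and $(\tilde v^i)$ of the stage-$j$ vectors, given $(\theta_j,Y)$.

The $r$ pairs $(v^i,\tilde v^i)$ are independent. Within each pair, the coordinates are i.i.d. Gaussian pairs with variances $1/D'$ and correlation $\gamma=n/(n+\sigma^2D')$.

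Let $\xi_i=\min\{|\langle v^i,\tilde v^i\rangle-\gamma|,5\}$. Bernstein's inequality gives $\mathbf P(\xi_i>s)\le2e^{-cD's^2}$. The truncation in $\mathcal P$ gives

$$|\langle\mathcal P,\widetilde{\mathcal P}\rangle|\le\lambda^2\prod_i(\gamma+\xi_i)\le C\lambda^2\Big(\gamma^r+\sum_i\xi_i^2\Big).$$

For small $\lambda$ we have $\mathbf Ee^{CD'\lambda^2\xi_i^2}\le2$. Therefore

$$I_j\le CD'\lambda^2\Big(\frac n{\sigma^2D'}\Big)^r+r\log2.$$

This is at most $D/256$ for $n=\lfloor c\sigma^2D^{1/r}D'^{\,1-1/r}\lambda^{-2/r}\rfloor$, so Lemma D.1 applies.

### D.4 Completion of the proof

Call an instance *valid* if the event of probability at least $0.9$ in its construction holds. In D.1 every instance is valid.

Since $\lambda T\le2$ and $\eta\ge\lambda$, Lemma C.2(1) shows that valid instances satisfy Assumptions 1 and 2 with a constant $C_1$ in place of 1.

The noise is a sum of independent Gaussian terms, one for each stage. Their coefficients are $\beta$, or $m$ with $\eta=1$, and are bounded together with their first two derivatives. At most two stages contribute at any pair of points. So Assumption 3 holds with $C_1\sigma$ in place of $\sigma$.

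Replace the inner components $g_i$ by $g_i/C_1$, and $f(y)$ by $f(C_1y)/C'$ for a large constant $C'$. Assumptions 1–3 now hold as stated, and $\Phi$ is divided by $C'$. Neither constant depends on $\lambda$. We can therefore choose $C_2$ so that, on valid instances, $\|\nabla\Phi\|\ge2\varepsilon$ at every point not revealing key $T$.

Consider any algorithm with at most $Tn/2$ calls. By Lemma D.1, with probability at least $0.65$ the instance is valid and the output does not reveal key $T$. Hence some valid instance has $\mathbf E\|\nabla\Phi(\widehat x)\|\ge1.3\,\varepsilon$.

Substituting the three values of $n$ gives the three terms of Theorem 2. Rounding $n$ down loses only $O(1/\varepsilon)$ calls, which is negligible because $\sigma^2d\varepsilon^{-3}\ge\varepsilon^{-2}$. In each of the cases (S) and (P), the larger of the two bounds is at least half their sum. ∎
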